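\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\st}{\leq_{\rm st}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{\bf Almost sure comparison of Gaussian quadratic forms and finite sample monotonicity in the Hurst parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compare joint laws of Gaussian quadratic forms by means of couplings. We first show that the absolute coordinates of a well-conditioned Gaussian vector can all be kept, almost surely, within constant factors of independent absolute Gaussian variables. The factors do not depend on the dimension, and no decay of correlations is assumed. We then show that the wavelet quadratic variations of a discretized fractional Brownian motion can be realized for all $H\in(0,1)$ on one probability space so that their successive ratios increase with $H$. For a given number of levels, this holds for Daubechies filters of high enough order and for every sample size of at least twice the filter length. Hence the wavelet regression estimator, and also a nearly efficient estimator, are stochastically increasing in $H$. Inverting their laws gives intervals of exact level when the scale is unknown.
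\end{abstract}

\tableofcontents

\section{Introduction}

A fractional Brownian motion (fBm), in the sense of \cite{MV}, is a centered Gaussian process $B_H$ with $B_H(0)=0$ and $\EE(B_H(t)-B_H(s))^2=C^2|t-s|^{2H}$. The Hurst parameter $H\in(0,1)$ governs its roughness and its memory, while $C>0$ is a scale. Many estimators of $H$ compare the mean squares of several filtered versions of the path, see \cite{IL}, \cite{AV} and \cite{Coe}. Their asymptotic theory is well understood.

Our concern is the joint law of such quadratic forms when the sample size is fixed. \cite{BNP} derived non-asymptotic confidence intervals for $H$ from a concentration inequality when $C$ is known. \cite{BC} improved these intervals and treated an unknown $C$. We recall their result for increments of order $2$.

\begin{proposition}[Breton and Coeurjolly]\label{prop-BC}
Let $B_H$ be observed at times $i/n$, $0\leq i<n$. For $m=1,\dots,M$, let $S_{n,m}$ be the mean square of its increments of order $2$ and lag $m/n$. Take non-zero weights with $\sum d_m=0$ and $\sum d_m\log m>0$, and set
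$$
\widetilde H_n=\frac{\sum_m d_m\log S_{n,m}}{2\sum_m d_m\log m}.
$$
For $\alpha\in(0,1)$ and $n>2M$, there are explicit numbers $x_n^\pm=O(n^{-1/2})$, free of $H$ and $C$, such that
$\PP(\widetilde H_n-x_n^-\leq H\leq \widetilde H_n+x_n^+)\geq1-\alpha$.
\end{proposition}

This result leads to two questions.
\begin{itemize}
\item Its proof treats the quadratic forms one at a time and adds up the errors. In the simulations of its authors, the interval is about five times longer than the asymptotic one, and they ask for multivariate inequalities. A \emph{norm} of a vector of Gaussian quadratic forms is now understood up to constants, see \cite{ALM}, \cite{BMM} and \cite{Zhao}. The inequalities of \cite{And} and \cite{Roy} concern symmetric \emph{convex} events. Events defined by ratios are of neither kind. Can the whole joint law be compared with that of independent chi-square variables?
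\item Conservativeness disappears if one inverts the exact law of an estimator. The resulting set is an interval, and can be found by bisection, provided that the estimator is stochastically increasing in the parameter. For dependent data this property is usually checked numerically, as \cite{Andrews} does for autoregressions. Does it hold for a standard estimator of $H$, at a finite sample size and on all of $(0,1)$?
\end{itemize}

Our contributions are as follows.
\begin{itemize}
\item We prove (Theorem~\ref{th-iid}) that a centered Gaussian vector $X$ whose covariance has its spectrum in $[1,\kappa]$ can be coupled with \emph{independent} standard Gaussian variables $Z_j$ so that, almost surely,
$$
(400\kappa^2)^{-1}|Z_j|\leq |X_j|\leq400\kappa^2|Z_j|\qquad\mbox{for all }j.
$$
If two degrees of freedom are added to each quadratic form, the constants become the extreme eigenvalues themselves (Proposition~\ref{prop-sharp}). The closest earlier result that we know is the domination by product measures of \cite{LSS} for finitely dependent fields. Here the correlations need not have finite range, nor even bounded $\ell^1$-norm.
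\item We prove (Theorem~\ref{th-mono}) that the successive ratios of the wavelet quadratic variations of a fBm can be coupled so that they all increase with $H\in(0,1)$. The order of the wavelet must be large, but it does not depend on $n$. In particular the estimator of \cite{AV} is stochastically increasing in $H$. The correlations between levels are not neglected: they are controlled by a differential comparison inequality (Proposition~\ref{prop-path}).
\item We deduce confidence intervals of exact level, and one-sided tests with monotone power, when $C$ is unknown. We also show that monotonicity is compatible with an efficiency arbitrarily close to $1$.
\end{itemize}

Section~\ref{sec-comp} contains the comparison inequalities, which do not involve fBm. The monotone coupling is built in Section~\ref{sec-fbm} and applied to confidence intervals in Section~\ref{sec-ic}. Section~\ref{sec-disc} discusses what remains open. An estimate on Daubechies filters is postponed to Appendix~\ref{app}.

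\section{Comparison inequalities}\label{sec-comp}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the order of symmetric matrices and $\st$ for the usual stochastic order. A vector $X$ of $\RR^N=\RR^{q_1}\times\dots\times\RR^{q_J}$ has blocks $X_j$, and a matrix $M$ has blocks $M_{jl}$.

\subsection{Comparison with independent variables}

If $X\sim\cN(0,\Sigma)$ and $aI\preceq\Sigma\preceq bI$, then $|X|^2$ lies between $a$ and $b$ times a $\chi^2_N$ variable. Our first result is a multivariate form of this fact.

\begin{proposition}\label{prop-sharp}
Let $X\sim\cN(0,\Sigma)$ with $aI\preceq\Sigma\preceq bI$ and $a>0$. Let $U_1,\dots,U_J$ be independent $\chi^2_2$ variables, independent of $X$. There exist independent variables $\Gamma_j\sim\chi^2_{q_j+2}$ such that, almost surely,
$$
a\,\Gamma_j\leq|X_j|^2+bU_j\leq b\,\Gamma_j,\qquad j=1,\dots,J.
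$$
\end{proposition}

The main result of this section removes the variables $U_j$. We state it for blocks of size one; larger blocks follow by summing squares.

\begin{theorem}\label{th-iid}
Let $I\preceq\Sigma\preceq\kappa I$. One can construct $X\sim\cN(0,\Sigma)$ and $Z\sim\cN(0,I)$ on the same probability space so that, almost surely,
$$
\frac{|Z_j|}{400\kappa^2}\leq|X_j|\leq400\kappa^2|Z_j|,\qquad j=1,\dots,N.
$$
\end{theorem}

\begin{remark}
Proposition~\ref{prop-sharp} becomes false if the two extra degrees of freedom are simply deleted. Indeed, let $G$ be standard Gaussian and $X=(G,G)/\sqrt2$, so that $b=1$. For large $s$,
$\PP(\min_j|X_j|>s)=\PP(|G|>\sqrt2s)>\PP(|G|>s)^2$,
and this strict inequality persists for nearby invertible covariances.
\end{remark}

\begin{remark}
The operator norm of a stationary correlation matrix is at most the $\ell^1$-norm of the correlation function. For increments of order $2$ of a fBm, \cite{BC} bound the latter by $8/3$ for all $H$. By Proposition~\ref{prop-sharp}, the sums of the standardized squared increments over any disjoint sets of $q_1,\dots,q_J$ times are simultaneously bounded by independent variables $\frac83\chi^2_{q_j+2}$.
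\end{remark}

We use two classical facts. Marginals of a log-concave function are log-concave \citep{Pre}. A law on an interval with density $e^{-V}$, where $V''\geq c>0$, has variance at most $1/c$ \citep{BL}. We also need the following observations.

\begin{lemma}\label{lem-el}
\begin{enumerate}
\item Let $X\in\RR^q$ have density $e^{-|x|^2/(2b)}\Theta(x)$ with $\Theta$ even. If $\Theta$ is log-concave, then $|X|^2\st b\chi^2_q$. If $\Theta$ is convex, then $b\chi_q^2\st|X|^2$.
\item Let $F$ and $G$ be continuous distribution functions of positive variables, with $G$ strictly increasing on $\RR_+$ and $G(y/b)\leq F(y)\leq G(y/a)$ for all $y$. If $Y$ has law $F$, then $Z=G^{-1}(F(Y))$ has law $G$ and $aZ\leq Y\leq bZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along every ray from the origin, $\Theta$ is non-increasing in the first case and non-decreasing in the second. So the law of $|X|^2$ has a monotone density with respect to that of $b\chi^2_q$, which gives the first point. The second is immediate.
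\end{proof}

The idea of adding independent noise before revealing the coordinates one by one goes back to \cite{LSS}. We choose the noise so that the conditional laws remain even and log-concave.

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
Put $Y_j=|X_j|^2+bU_j$. Given $X=x$, the variable $Y_l$ has density $(2b)^{-1}e^{-(y-|x_l|^2)/(2b)}\mathbf 1_{\{|x_l|^2\leq y\}}$. Hence, given $Y_l=y_l$ for $l<j$, the block $X_j$ has a density $p$ proportional to
$$
\int\exp\Big(-\frac12\langle x,\Sigma^{-1}x\rangle+\sum_{l<j}\frac{|x_l|^2}{2b}\Big)\prod_{l<j}\mathbf 1_{\{|x_l|^2\leq y_l\}}\prod_{l\neq j}dx_l .
$$
This function of $x_j$ is even. Since $\Sigma^{-1}\succeq I/b$, the function $p(x_j)e^{|x_j|^2/(2b)}$ is a marginal of a log-concave function. Since $(\Sigma^{-1})_{jj}\preceq I/a$, the function $p(x_j)e^{|x_j|^2/(2a)}$ is an integral of convex functions of $x_j$. By Lemma~\ref{lem-el}, conditionally, $a\chi^2_{q_j}\st|X_j|^2\st b\chi^2_{q_j}$. Adding the independent variable $bU_j$ gives $a\chi^2_{q_j+2}\st Y_j\st b\chi^2_{q_j+2}$.

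Now apply the second part of Lemma~\ref{lem-el} to the conditional law of $Y_j$. We get a function $\Gamma_j$ of $Y_1,\dots,Y_j$ which satisfies the required inequalities and has law $\chi^2_{q_j+2}$ given $Y_1,\dots,Y_{j-1}$. The $\Gamma_j$ are therefore independent.
\end{proof}

The noise above is unbounded, and it hides the small values of $X_j$. For Theorem~\ref{th-iid} we leave small values untouched, and we remove the noise at the end by a second quantile transform. This is possible conditionally on an auxiliary Gaussian vector which makes the coordinates independent. \cite{BB} use such a vector for spin systems.

\begin{proof}[Proof of Theorem~\ref{th-iid}]
Multiplying $X$ by $\sqrt2$, we assume that $2I\preceq\Sigma\preceq2\kappa I$. Write $X=W+\Xi$ with independent vectors $W\sim\cN(0,I)$ and $\Xi\sim\cN(0,\Sigma-I)$. Set $\sigma^2=16\kappa$ and $\delta=\sigma^{-2}$. With further independent variables $U_j\sim\chi_2^2$, define
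$$
Y_j=|X_j|\ \mbox{ if }|X_j|\leq\delta,\qquad Y_j=(X_j^2+\sigma^2U_j)^{1/2}\ \mbox{ otherwise.}
$$
Let $\varphi$ be the standard Gaussian density and $G_\xi(x)=\PP(|W_1+\xi|\leq x)$.

\smallskip\noindent\emph{Step 1: the likelihood of $\Xi_j$.}
Given $\Xi$, the $Y_j$ are independent, with densities $h(\cdot,\Xi_j)$, where
$$
h(y,\xi)=
\begin{cases}
\varphi(y-\xi)+\varphi(y+\xi),&y\leq\delta,\\[2pt]
\delta ye^{-\delta y^2/2}\int_{\delta<|x|<y}e^{\delta x^2/2}\varphi(x-\xi)\,dx,&y>\delta.
\end{cases}
$$
In both cases $h(y,\xi)=e^{-\xi^2/2}\int e^{\xi x}\nu_y(dx)$ for a symmetric measure $\nu_y$ on $[-y,y]$. So $h$ is even in $\xi$, and $\partial_\xi^2\log h=v-1$, where $v$ is the variance of the law proportional to $e^{\xi x}\nu_y(dx)$.

If $y\leq1$, then $v\leq1$. If $y>1$, let $\mu$ be the law on $[-y,y]$ with density proportional to $e^{\xi x-(1-\delta)x^2/2}$. Then $v$ is the variance of $\mu$ conditioned on $\{|x|>\delta\}$. The variance of $\mu$ is at most $1/(1-\delta)$, and
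$$
\mu([-\delta,\delta])\leq\frac{\int_0^\delta\cosh(\xi x)\,dx}{e^{-1/2}\int_0^1\cosh(\xi x)\,dx}\leq2\delta .
$$
Thus $v\leq(1-\delta)^{-1}(1-2\delta)^{-1}\leq1+4\delta$, as $\delta\leq1/16$. In all cases,
\begin{equation}\label{eq-semi}
\partial_\xi^2\log h(y,\xi)\leq\frac1{4\kappa}.
\end{equation}

\smallskip\noindent\emph{Step 2: from $Y$ to independent variables.}
Condition on $Y_1,\dots,Y_{j-1}$. By \eqref{eq-semi} and $(\Sigma-I)^{-1}\succeq I/(2\kappa)$, the density of $\Xi$ is $e^{-|\xi|^2/(8\kappa)}$ times an even log-concave function. The same holds for its $j$th marginal, so $\Xi_j^2\st4\kappa\chi_1^2$ by Lemma~\ref{lem-el}. The pair $(W_j,U_j)$ is independent of $\Xi$ and of the conditioning, and $G_\xi(x)$ decreases with $|\xi|$. As $1+4\kappa\leq\sigma^2$, we obtain
$$
\chi_1^2\st X_j^2\st\sigma^2\chi^2_1,\qquad Y_j^2\st\sigma^2\chi_3^2 .
$$
Moreover, for $s\geq2$,
$$
\PP(\chi_3^2>s^2)=1-G_0(s)+2s\varphi(s)\leq1-G_0(s/4),
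$$
because $G_0(s)-G_0(s/2)\geq s\varphi(s)$ and $G_0(s/2)-G_0(s/4)\geq\frac s2\varphi(s/2)\geq s\varphi(s)$.

Let $F_j$ be the conditional distribution function of $Y_j$. Since $Y_j\geq|X_j|$, we have $F_j\leq G_0$. In the other direction, $F_j(y)$ is at least $G_0(y/\sigma)$ for $y\leq\delta$, at least $G_0(\delta/\sigma)$ for $\delta<y<2\sigma$, and at least $G_0(y/(4\sigma))$ for $y\geq2\sigma$. Hence $F_j(y)\geq G_0(y/(2\sigma^4))$ for all $y$. As in the previous proof, the variables $\zeta_j=G_0^{-1}(F_j(Y_j))$ are independent with law $G_0$, and
\begin{equation}\label{eq-Yz}
\zeta_j\leq Y_j\leq2\sigma^4\zeta_j .
\end{equation}

\smallskip\noindent\emph{Step 3: from $Y$ to a copy of $(|X_j|)_j$.}
Let $Q_\xi$ be the distribution function with density $h(\cdot,\xi)$. Then $Q_\xi\leq G_\xi$, with equality on $[0,\delta]$. Let $y=4\sigma x$ with $x\geq1$. If $|X_j|\leq2x$ and $\sigma^2U_j\leq3y^2/4$, then $Y_j\leq y$. Therefore
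$$
Q_\xi(y)\geq G_\xi(2x)\,(1-e^{-6x^2}).
$$
The density of $G_\xi$ with respect to $G_0$ is proportional to $\cosh(\xi\,\cdot)$, which is non-decreasing. So
$$
\frac{G_\xi(x)}{G_\xi(2x)}\leq\frac{G_0(x)}{G_0(2x)}\leq1-2x\varphi(2x)\leq1-e^{-6x^2}.
$$
It follows that $Q_\xi(y)\geq G_\xi(y/(4\sigma))$ for $y\geq4\sigma$. For $\delta<y<4\sigma$, we have $Q_\xi(y)\geq G_\xi(\delta)$. Hence $Q_\xi(y)\geq G_\xi(y/(4\sigma^3))$ for all $y$ and $\xi$.

Define $A_j=G_{\Xi_j}^{-1}(Q_{\Xi_j}(Y_j))$. Given $\Xi$, these variables are independent with laws $G_{\Xi_j}$. Thus $(A_j)_j$ has the same law as $(|X_j|)_j$. By Lemma~\ref{lem-el}, $A_j\leq Y_j\leq4\sigma^3A_j$. With \eqref{eq-Yz}, this gives
$$
\frac{\zeta_j}{256\kappa^{3/2}}\leq A_j\leq512\kappa^2\zeta_j .
$$
It remains to draw the signs of both vectors from their conditional laws given the absolute values, and to divide the first vector by $\sqrt2$.
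\end{proof}

\subsection{Comparison along a path of covariances}

Monotonicity in a parameter requires a comparison of two laws which are close to each other, without being product laws. As the scale will be unknown, we consider the ratios
$$
R(X)=\big(\log(|X_j|^2/|X_{j+1}|^2)\big)_{1\leq j<J}.
$$
A dot denotes the derivative in the parameter.

\begin{proposition}\label{prop-path}
Assume that $q_j\geq2$ for all $j$. Let $(\Sigma_t)_{t\in[0,1]}$ be a $C^1$ path of positive definite matrices with condition numbers at most $\kappa$. Suppose that $2\dot\Sigma=L\Sigma+\Sigma L^T$, where $L=\diag(A_1,\dots,A_J)+P$ is continuous in $t$, the $A_j$ are symmetric and $\|P\|\leq\varepsilon$. Let $\theta,\Delta>0$, and suppose that for every $t$ and $j<J$ there is a number $k_j$ with
\begin{equation}\label{eq-hyp}
A_{j+1}\preceq(k_j+\varepsilon)I,\qquad k_jI\preceq A_j\preceq(k_j+\Delta)I,\qquad\tr A_j\geq q_j(k_j+\theta).
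\end{equation}
Set $\Lambda=1+\sqrt\kappa N/(\min_jq_j-1)$. Then there is a process $(\rho(t))_{t\in[0,1]}$ such that $\rho(t)$ has the law of $R(X)$ for $X\sim\cN(0,\Sigma_t)$ and, almost surely,
$$
\rho_j(t')-\rho_j(t)\geq\Big(\frac{\theta^2}{\Lambda^2\Delta}-3\Lambda\varepsilon\Big)(t'-t)\qquad\mbox{for all }j<J\mbox{ and }t<t'.
$$
\end{proposition}

The dimension enters only through $\Lambda$, which stays bounded when the blocks have comparable sizes. The proof replaces a velocity by its conditional expectation, in the manner of \cite{Gy}. It uses the superposition principle \citep[Theorem~8.2.1]{AGS}: if a weakly continuous path of probability measures solves $\partial_t\mu_t+\dv(V_t\mu_t)=0$ for a bounded Borel field $V$, then some process with marginals $\mu_t$ has absolutely continuous paths solving $\dot\rho(t)=V_t(\rho(t))$ for almost every $t$.

\begin{proof}
Let $X(0)\sim\cN(0,\Sigma_0)$ and $\dot X=\frac12LX$. The covariance of $X(t)$ solves the same linear equation as $\Sigma_t$, so $X(t)\sim\cN(0,\Sigma_t)$. For a matrix $M$, put
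$$
v_j(M)=\langle X_j,(MX)_j\rangle/|X_j|^2 .
$$
With $R=R(X(t))$, we have $\dot R_j=v_j(L)-v_{j+1}(L)$. Differentiating the expectation of a test function of $R$ shows that the laws of $R$ solve the continuity equation, with the field of coordinates $\EE[v_j(L)-v_{j+1}(L)\mid R]$. It suffices to show that these coordinates are bounded and at least $\theta^2/(\Lambda^2\Delta)-3\Lambda\varepsilon$.

Fix $t$, $j$ and $M$. Put $u=X_j/|X_j|$ and $w=(MX)_j-v_j(M)X_j$, the projection of $(MX)_j$ on $u^\perp$. As a function of $X_j$, the field $w$ is tangent to the spheres centered at $0$, and
$$
\dv w=\tr M_{jj}-\langle u,M_{jj}u\rangle-(q_j-1)v_j(M).
$$
Integrate by parts on such a sphere, the other blocks being fixed. Since $R$ is constant there,
$$
\EE[\dv w\mid R]=\EE[\langle w,(\Sigma^{-1}X)_j\rangle\mid R].
$$
Now $|X|\,|\Sigma^{-1}X|\leq\sqrt\kappa\,\langle X,\Sigma^{-1}X\rangle$. The last scalar product has law $\chi^2_N$ and is independent of $X/|X|$, while $R$ and $|w|/|X|$ are functions of $X/|X|$. Consequently,
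\begin{equation}\label{eq-ipp}
\big|\EE[\dv w\mid R]\big|\leq\sqrt\kappa\,N\;\EE\big[\,|w|/|X|\,\big|\,R\big].
\end{equation}

Take first $M=P$. Then $|w|\leq\varepsilon|X|$ and $|\tr M_{jj}-\langle u,M_{jj}u\rangle|\leq(q_j-1)\varepsilon$. So \eqref{eq-ipp} gives
$$
|\EE[v_j(P)\mid R]|\leq\Lambda\varepsilon .
$$
In particular the field is bounded, and $\EE[v_{j+1}(L)\mid R]\leq k_j+\varepsilon+\Lambda\varepsilon$.

Next, let the only non-zero block of $M$ be $M_{jj}=A_j-k_jI$, and put $m=\EE[v_j(M)\mid R]\in[0,\Delta]$. Here $\dv w=\tr M_{jj}-q_jv_j(M)$ and $|w|^2\leq\Delta\,v_j(M)|X|^2$. By \eqref{eq-ipp} and Jensen's inequality,
$$
q_j\theta\leq q_jm+\sqrt\kappa N\sqrt{\Delta m}\leq q_j\Lambda\sqrt{\Delta m}.
$$
Hence $\EE[v_j(L)\mid R]\geq k_j+\theta^2/(\Lambda^2\Delta)-\Lambda\varepsilon$. Subtracting the two bounds concludes the proof.
\end{proof}

\section{Application to wavelet quadratic variations of fractional Brownian motion}\label{sec-fbm}

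\subsection{Notation}

We observe $\mathbf B=(B_H(t/n))_{0\leq t<n}$. For a finite real sequence $c$, let $\hat c(\lambda)=\sum_tc_te^{it\lambda}$. If $\sum_tc_t=0$, the spectral representation of fBm gives
\begin{equation}\label{eq-spec}
\EE\langle c,\mathbf B\rangle^2=\frac\gamma\pi\int_0^\pi|\hat c(\lambda)|^2f_H(\lambda)\,d\lambda,
\qquad f_H(\lambda)=H\sum_{m\in\mathbb Z}\Big|m+\frac\lambda{2\pi}\Big|^{-1-2H}.
\end{equation}
The factor $\gamma=\gamma(C,H,n)>0$ does not depend on $c$, and it cancels from all ratios. We put $g_H=\partial_H\log f_H$.

Let $m_0$ and $m_1$ be the low-pass and high-pass Daubechies transfer functions of order $p\geq2$, see \cite{Dau}. They are polynomials of degree $2p-1$ in $e^{i\omega}$, with
\begin{equation}\label{eq-daub}
|m_1(\omega)|^2=1-|m_0(\omega)|^2=\int_0^\omega\sin^{2p-1}x\,dx\Big/\int_0^\pi\sin^{2p-1}x\,dx .
\end{equation}
A non-zero word $e\in\{0,1\}^k$ defines a wavelet packet filter $a^I$ and a \emph{band} $I$ of depth $k$ by
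$$
\hat a^I(\lambda)=2^{k/2}\prod_{i=0}^{k-1}m_{e_i}(2^i\lambda),\qquad
I=\{\lambda\in[0,\pi]:(-1)^{e_i}\cos(2^i\lambda)\geq0\mbox{ for all }i<k\}.
$$
The bands of depth $k$ are the intervals $[j\pi2^{-k},(j+1)\pi2^{-k}]$, $1\leq j<2^k$. The filter has length $\ell+1$, where $\ell=(2p-1)(2^k-1)$. Its translates by multiples of $2^k$ are orthonormal, and bands with disjoint interiors give orthogonal families, see \citet[Chapter~6]{PW}.

Let $E_I\subset\RR^n$ be spanned by the translates which are supported in $\{0,\dots,n-1\}$. The quadratic variation $S^I_n$ is the sum of the squares of the corresponding coefficients of $\mathbf B$, that is, the squared norm of the projection of $\mathbf B$ on $E_I$. The usual wavelet level $k$ is the band $[\pi2^{-k},\pi2^{1-k}]$.

\subsection{Monotonicity of the spectral density}

\begin{lemma}\label{lem-f}
The function $f_H(\lambda)$ extends smoothly to $(H,\lambda)\in[0,1]\times(0,\pi]$. On this set it is bounded away from $0$, and $\lambda^4(f_H+|\partial_Hf_H|)$ is bounded. For every $H\in[0,1]$, $g_H$ is strictly decreasing on $(0,\pi]$. Finally, $g_H(\lambda)+2\log\lambda$ is bounded when $H$ stays away from $0$.
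\end{lemma}

\begin{proof}
With $u=\lambda/(2\pi)$ and the Hurwitz zeta function,
$$
f_H(\lambda)=Hu^{-1-2H}+H\big(\zeta(1+2H,1+u)+\zeta(1+2H,1-u)\big).
$$
The second term extends to a smooth positive function of $(H,u)\in[0,1]\times[0,1/2]$, equal to $1$ at $H=0$. This proves all the claims but the monotonicity.

The expansion $\zeta(s,u)=(s-1)^{-1}-\psi(u)+O(s-1)$, where $\psi$ is the digamma function, gives $g_0=-\psi(u)-\psi(1-u)$. This decreases strictly on $(0,1/2]$, because $\psi'$ is strictly decreasing.

For $H>0$, write
$$
f_H(\lambda)=\frac H{\Gamma(H+1/2)}\int_0^\infty t^{H-1/2}\vartheta(t,\lambda)\,dt,\qquad\vartheta(t,\lambda)=\sum_{m\in\mathbb Z}e^{-t(m+u)^2}.
$$
Up to a term free of $\lambda$, $g_H(\lambda)$ is the mean of $\log t$ under the density proportional to $t^{H-1/2}\vartheta(t,\lambda)$. By Poisson's formula and Jacobi's triple product,
$$
\frac{\vartheta(t,\lambda)}{\vartheta(t,\lambda')}=\prod_{m\geq1}\frac{1+b_m(t)\cos\lambda}{1+b_m(t)\cos\lambda'},\qquad b_m(t)=\frac1{\cosh((2m-1)\pi^2/t)} .
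$$
If $\lambda<\lambda'$, every factor increases strictly with $t$. The two densities thus have a strictly increasing ratio, and $g_H(\lambda)>g_H(\lambda')$.
\end{proof}

\subsection{A monotone coupling with constants independent of $n$}

Here is our main result on fBm.

\begin{theorem}\label{th-mono}
Fix $k\geq1$. There exist $p_0$ and $\delta>0$, depending only on $k$, with the following property. Let $p\geq p_0$ and $n\geq2(2p-1)(2^k-1)$. Let $I_1,\dots,I_J$ be bands of depth at most $k$ with disjoint interiors, listed by increasing frequency. Then there is a process $(\rho(H))_{H\in(0,1)}$ such that:
\begin{enumerate}
\item for all $H$ and $C$, $\rho(H)$ has the law of $R_n=\big(\log(S_n^{I_j}/S_n^{I_{j+1}})\big)_{j<J}$;
\item almost surely, $\rho_j(H')-\rho_j(H)\geq\delta(H'-H)$ for all $j<J$ and $H<H'$.
\end{enumerate}
\end{theorem}

\begin{remark}
Different wavelet levels decorrelate as $p\to\infty$, see \cite{CP}. This is not enough by itself. For fixed $p$, the residual correlations affect a number of pairs of coefficients which grows with $n$, and the conclusion concerns events of arbitrarily small probability.
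\end{remark}

We prove a more general statement, in which wavelets play no role.

\begin{proposition}\label{prop-sub}
Fix $r\geq1$ and non-degenerate compact intervals $I_1,\dots,I_J\subset(0,\pi]$ with $\max I_j\leq\min I_{j+1}$. Put $w_j(\lambda)=\dist(\lambda,I_j)/\lambda^4$. There exist $\eta,\delta>0$ such that the following holds for every $n$. Let $E_1,\dots,E_J$ be orthogonal subspaces of $\RR^n$, of dimensions $q_j\geq\max(2,n/r)$, with
\begin{equation}\label{eq-leak}
\frac1\pi\int_0^\pi|\hat c|^2w_j\leq\eta^2|c|^2\qquad\mbox{for all }c\in E_j .
\end{equation}
Then the squared norms of the projections of $\mathbf B$ on the $E_j$ satisfy the conclusion of Theorem~\ref{th-mono}.
\end{proposition}

\begin{proof}
Let $\eta\leq1$. The letter $K$ denotes constants which depend only on $r$ and on the intervals. Note that \eqref{eq-leak} forces $\hat c(0)=0$, so that \eqref{eq-spec} applies.

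Choose an orthonormal basis of each $E_j$. For a function $F$, let $T(F)$ be the matrix of the form $\frac1\pi\int_0^\pi\mathrm{Re}(\hat c\,\overline{\hat c'})F$ on $\bigoplus_jE_j$. Then $T(1)=I$. Up to the factor $\gamma$, the coordinates of the projections have covariance $\Sigma=T(f_H)$. Since $\lambda^{-4}\leq K(1+w_j)$, \eqref{eq-leak} gives $\|T(\lambda^{-4})\|\leq K$. By Lemma~\ref{lem-f}, $\Sigma$ is a $C^1$ function of $H\in[0,1]$, and
$$
K^{-1}I\preceq\Sigma\preceq KI,\qquad\|\dot\Sigma\|\leq K .
$$
As $N=\sum_lq_l\leq n\leq2r(q_j-1)$, the constant $\Lambda$ of Proposition~\ref{prop-path} is at most $K$. Write $\Sigma=D+O$, where $D=\diag(D_1,\dots,D_J)$ is the block diagonal part. For a given $j<J$, let $\omega=\max I_j$.

\smallskip\noindent\emph{Off-diagonal blocks.}
Let $l>j$, and let $F$ be $f_H$ or $\dot f_H$. By Lemma~\ref{lem-f},
\begin{equation}\label{eq-lip}
|F(\lambda)-F(\omega)|\leq K|\lambda-\omega|\lambda^{-4}\leq K(w_j+w_l)(\lambda).
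\end{equation}
For unit vectors $c\in E_j$ and $c'\in E_l$, the Cauchy--Schwarz inequality and \eqref{eq-leak} give $\int_0^\pi|\hat c|\,|\hat c'|(w_j+w_l)\leq K\eta$. The constant $F(\omega)$ contributes nothing to $T(F)_{jl}$, by orthogonality. Hence
\begin{equation}\label{eq-off}
\|O\|+\|\dot O\|\leq K\eta .
\end{equation}

\smallskip\noindent\emph{Diagonal blocks.}
Let $G=\dot f_H-g_H(\omega)f_H=(g_H-g_H(\omega))f_H$. This function is positive to the left of $\omega$ and negative to the right. By the first inequality in \eqref{eq-lip}, $-Kw_j\leq G\leq Kw_{j+1}$. Therefore, with $k_j=g_H(\omega)-K\eta^2$ and a suitable $K$,
\begin{equation}\label{eq-diag}
\dot D_j\succeq k_jD_j,\qquad\dot D_{j+1}\preceq(k_j+2K\eta^2)D_{j+1}.
\end{equation}

\smallskip\noindent\emph{Traces.}
If $(c_i)$ is the basis of $E_j$, then $q_j^{-1}\tr T(G)_{jj}=\int G\,d\mu$, where the probability measure $\mu$ has density $(\pi q_j)^{-1}\sum_i|\hat c_i|^2$ on $(0,\pi]$. By Bessel's inequality $\sum_i|\hat c_i|^2\leq n$, so this density is at most $r/\pi$.

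Let $\tau=\min(\pi/(8r),\omega/2)$. Then $\mu([\omega-\tau,\omega+\tau])\leq1/4$. By \eqref{eq-leak}, $\mu(\lambda>\omega+\tau)\leq\pi^4\eta^2/\tau\leq1/4$ for small $\eta$. So $\mu(\lambda<\omega-\tau)\geq1/2$. On this set,
$$
G\geq\big(g_H(\omega-\tau)-g_H(\omega)\big)\inf f_H\geq1/K,
$$
by Lemma~\ref{lem-f} and the compactness of $[0,1]$. Elsewhere $G\geq-Kw_j$. For small $\eta$, we conclude that
\begin{equation}\label{eq-trace}
\tr(\dot D_j-k_jD_j)\geq q_j/K .
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Define
$$
A_j=2\int_0^\infty e^{-sD_j}\dot D_je^{-sD_j}\,ds,\qquad A=\diag(A_1,\dots,A_J),\qquad P=\Big(\dot O-\frac{AO+OA}2\Big)\Sigma^{-1}.
$$
Then $AD+DA=2\dot D$, so $L=A+P$ satisfies $L\Sigma+\Sigma L^T=2\dot\Sigma$. Moreover $\|A\|\leq K$, and $\|P\|\leq K\eta$ by \eqref{eq-off}. The linear map sending $\dot D_j$ to $A_j$ preserves the order and sends $D_j$ to $I$. So \eqref{eq-diag} yields the first two conditions in \eqref{eq-hyp}, with $\varepsilon=K\eta$ and $\Delta=K$. By \eqref{eq-diag} and \eqref{eq-trace},
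$$
\tr(A_j-k_jI)=\tr\big(D_j^{-1}(\dot D_j-k_jD_j)\big)\geq q_j/K,
$$
which is the third condition with $\theta=1/K$. Proposition~\ref{prop-path} gives a slope of at least $1/K-K\eta$. This is positive for $\eta$ small enough, whatever $n$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-mono}]
There are finitely many choices of bands, so we fix one. With $\ell=(2p-1)(2^k-1)>2^k$ and $n\geq2\ell$, we have $\dim E_{I_j}\geq(n-\ell)/2^k\geq n/2^{k+1}>1$. So we may take $r=2^{k+1}$. By Lemma~\ref{lem-daub} in the appendix, \eqref{eq-leak} holds for all $n$ once $p$ is large.
\end{proof}

\section{Confidence intervals of exact level}\label{sec-ic}

In this section $C$ is unknown and the assumptions of Theorem~\ref{th-mono} are in force.

\subsection{Monotone statistics}

We call $T$ \emph{monotone} if it is a function of $R_n$ which is non-decreasing in each coordinate, and if its law has no atom for any $H$. For instance, let $\sum_jd_j=0$ and $d_1+\dots+d_j>0$ for $j<J$. Then
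\begin{equation}\label{eq-abel}
\sum_{j\leq J}d_j\log S_n^{I_j}=\sum_{j<J}(d_1+\dots+d_j)\,(R_n)_j
\end{equation}
is monotone, since $R_n$ has a density. The estimator of \cite{AV} is an increasing affine function of such a statistic. Indeed, it is a weighted regression on the level, so its coefficients sum to zero and change sign once.

\begin{proposition}\label{prop-ic}
Let $T$ be monotone, let $F_h$ be its distribution function when the Hurst parameter is $h$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item For every $x$, $F_h(x)$ does not depend on $C$ and is non-increasing in $h\in(0,1)$.
\item The set
\begin{equation}\label{eq-ic}
\mathcal I_n(\alpha)=\{h\in(0,1):\alpha/2\leq F_h(T)\leq1-\alpha/2\}
\end{equation}
is an interval, possibly empty, and $\PP(H\in\mathcal I_n(\alpha))=1-\alpha$ for all $H$ and $C$.
\item The test of $H\leq h$ which rejects when $F_h(T)>1-\alpha$ has size $\alpha$, and its power is non-decreasing in $H$.
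\end{enumerate}
\end{proposition}

\begin{proof}
In the coupling of Theorem~\ref{th-mono}, $T$ is a non-decreasing function of the parameter. This gives the first point, the fact that \eqref{eq-ic} is an interval, and the monotonicity of the power. The level and the size follow because $F_H(T)$ is uniform on $(0,1)$.
\end{proof}

\subsection{A monotone and nearly efficient estimator}

When $C$ is unknown, the optimal asymptotic variance for $H$ is $1/(n\,\mathcal J(H))$, where
$$
\mathcal J(H)=\frac1{2\pi}\int_0^\pi\Big(g_H-\frac1\pi\int_0^\pi g_H\Big)^2,
$$
see \cite{Dah} and \cite{BF}. To approach it, we use all the $J=2^k-1$ bands of depth $k\geq2$. Put $s_j(h)=\frac1\pi\int_0^\pi|\hat a^{I_j}|^2f_h$, and extend $\log s_j$ from $[0,1]$ to $\RR$ by its tangent lines. Let $d(h)\in\RR^J$ be the vector of the derivatives $(\log s_j)'(h)$ minus their average. Define
$$
\Psi(h)=\sum_jd_j(h)\big(\log S_n^{I_j}-\log s_j(h)\big),\qquad\widehat H_n=\sup\{h\in\RR:\Psi(h)\geq0\}.
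$$

\begin{proposition}\label{prop-eff}
Let $\varepsilon\in(0,1/2)$. There exist $k$ and $p$ such that:
\begin{enumerate}
\item for every $n\geq2(2p-1)(2^k-1)$, $\widehat H_n$ is monotone, hence stochastically increasing in $H\in(0,1)$;
\item $\sqrt n(\widehat H_n-H)$ converges in law to $\cN(0,\sigma^2(H))$, and $\sigma^2(H)\leq(1+\varepsilon)/\mathcal J(H)$ on $[\varepsilon,1-\varepsilon]$;
\item for $T=\widehat H_n$, the endpoints of \eqref{eq-ic} are $\widehat H_n\pm z\,\sigma(H)/\sqrt n+o_\PP(n^{-1/2})$, where $z$ is the standard Gaussian quantile of order $1-\alpha/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $k$. By Lemma~\ref{lem-daub}, as $p\to\infty$ and uniformly in $h\in[0,1]$, $s_j(h)$ tends to the average of $f_h$ on $I_j$, and
$$
(\log s_j)'(h)\longrightarrow\bar g_j(h):=\int_{I_j}g_hf_h\Big/\int_{I_j}f_h .
$$
By Lemma~\ref{lem-f}, $\bar g_j(h)$ decreases strictly with $j$. For large $p$, the same holds for $d_j(h)$, for all $h$. So the partial sums of $d(h)$ are positive. By Chebyshev's sum inequality and compactness, $\langle d(h),d(h')\rangle$ is bounded below by a positive constant. In particular $\Psi(h)\to\mp\infty$ as $h\to\pm\infty$, so $\widehat H_n$ is finite and $\Psi(\widehat H_n)=0$. By \eqref{eq-abel}, each $\Psi(h)$ is monotone. Hence $\widehat H_n$ is non-decreasing in $R_n$, and $\PP(\widehat H_n=h)\leq\PP(\Psi(h)=0)=0$. This proves the first point.

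Let the true parameter be $H_n\to H\in(0,1)$. All the spaces $E_{I_j}$ have the same dimension $q\sim n2^{-k}$. Put $\xi_j=\log(S_n^{I_j}/\EE S_n^{I_j})$. The blocks $\Sigma_{jl}$ are Toeplitz matrices whose symbols are bounded and depend continuously on the parameter in the uniform norm. Hence the limits
$$
V_{jl}=\lim_n\frac{2\tr(\Sigma_{jl}\Sigma_{lj})}{q\,s_j(H)s_l(H)}
$$
exist, and $V$ is positive definite because $\Sigma\succeq I/K$. Any linear combination of the $S_n^{I_j}/\gamma$ is a sum of $Jq$ independent $\chi_1^2$ variables with bounded weights. Lyapunov's theorem and the delta method show that $\sqrt q\,\xi$ converges in law to $\cN(0,V)$. Now
$$
\Psi(h)=\langle d(h),\xi\rangle+\int_h^{H_n}\langle d(h),d(h')\rangle\,dh' .
$$
Taking $h=\widehat H_n$ gives first $\widehat H_n-H_n=O(|\xi|)$, and then the convergence in law
\begin{equation}\label{eq-clt}
\sqrt n(\widehat H_n-H_n)\longrightarrow\cN(0,\sigma^2(H)),\qquad\sigma^2(H)=\frac{2^k\langle d(H),Vd(H)\rangle}{|d(H)|^4}.
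\end{equation}
So $F_{H+u/\sqrt n}(H+x/\sqrt n)\to\Phi((x-u)/\sigma(H))$, locally uniformly in $(u,x)$, where $\Phi$ is the standard Gaussian distribution function. Since $F_h$ is monotone in $h$, the third point follows.

It remains to bound $\sigma^2$. By \eqref{eq-off}, the off-diagonal entries of $V$ tend to $0$ as $p\to\infty$. Also $f_H\leq\max_{I_j}f_H+Kw_j$, and a termwise comparison in \eqref{eq-spec} gives $\max_{I_j}f_H\leq(1+1/j)^3\min_{I_j}f_H$. Hence $\limsup_pV_{jj}\leq2(1+1/j)^6$. Let $\bar d$ be the vector $(\bar g_j(H))_j$ minus its average. Uniformly in $H$,
$$
\limsup_{p\to\infty}\sigma^2(H)\leq\frac{2\cdot2^{-k}\sum_j(1+1/j)^6\bar d_j^2}{\big(2^{-k}\sum_j\bar d_j^2\big)^2}.
$$
Each $\bar g_j$ is a value of $g_H$ on $I_j$, and $|g_H(\lambda)|=O(1+|\log\lambda|)$ by Lemma~\ref{lem-f}. As $k\to\infty$, both Riemann sums therefore tend to $2\mathcal J(H)$, uniformly on $[\varepsilon,1-\varepsilon]$. The bound tends to $1/\mathcal J(H)$. It suffices to choose $k$ large, and then $p$ large.
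\end{proof}

\section{Discussion}\label{sec-disc}

Both questions of the introduction have been answered by couplings.
\begin{itemize}
\item A bound on the spectrum of the covariance is enough to compare all the squares of a Gaussian vector with independent ones, from both sides and in any dimension. For example, the sets $\{j:|X_j|>s\}$ lie between two Bernoulli random sets, simultaneously for all $s$. These comparisons hold up to constant factors and do not preserve the means. This is why the confidence intervals rely on Proposition~\ref{prop-path} instead.
\item Wavelet estimators of $H$ are stochastically increasing at finite sample sizes, on the whole range $(0,1)$. The corresponding intervals involve no union bound, and their asymptotic length can be made arbitrarily close to the optimal one.
\end{itemize}

Theorem~\ref{th-mono} has limits. The number of levels is fixed, and we have not evaluated $p_0$; the value given by the proof is likely to be much larger than needed. The theorem does not cover the overlapping increments of Proposition~\ref{prop-BC}, whose quadratic variations are not orthogonal projections. We do not know whether that estimator is stochastically increasing for every $n$ when $M=2$.

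Finally, Proposition~\ref{prop-path} is linear in the perturbation but depends on the relative sizes of the blocks, whereas Theorem~\ref{th-iid} is free of these sizes but is not a perturbation bound. An inequality with both properties would be a natural tool for treating all wavelet levels at once.

\appendix

\section{Frequency localization of Daubechies filters}\label{app}

\begin{lemma}\label{lem-daub}
Let $I$ be a band of depth $k$ and $w(\lambda)=\dist(\lambda,I)/\lambda^4$. As $p\to\infty$,
$$
\eta_p^2:=\sup_{(0,\pi]}|\hat a^I|^2w\longrightarrow0,\qquad\int_0^\pi\big|\,|\hat a^I|^2-2^k\mathbf 1_I\big|\,\lambda^{-4}d\lambda\longrightarrow0 .
$$
Moreover, $E_I$ satisfies \eqref{eq-leak} with $\eta=\eta_p$, for every $n$.
\end{lemma}

\begin{proof}
The denominator in \eqref{eq-daub} is of order $p^{-1/2}$. So, for an absolute constant $K$,
$$
|m_1(\omega)|^2\leq K\sqrt p\,|\omega|\,|\sin\omega|^{2p-1},\qquad|\omega|\leq\pi/2 .
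$$
Since $|m_0(\omega)|=|m_1(\omega+\pi)|$, the function $m_b$ tends to $0$ locally uniformly on $\{(-1)^b\cos\omega<0\}$, for $b=0,1$. By the definition of $I$, $\hat a^I\to0$ uniformly on compact subsets of $[0,\pi]\setminus I$, and $|\hat a^I|^2\to2^k$ in the interior of $I$.

The word defining $I$ has a letter equal to $1$. For $\lambda\leq2^{-k}$, the corresponding factor is evaluated at a point of $[0,1/2]$. So $|\hat a^I|^2\lambda^{-4}=O(\sqrt p\,4^{-p})$ on $(0,2^{-k}]$. Finally, $|\hat a^I|^2\leq2^k$ everywhere, and $w$ is small near $I$. Both limits follow.

If $c\in E_I$, then $\hat c(\lambda)=\hat a^I(\lambda)\,\hat y(2^k\lambda)$, where $y$ is the sequence of coordinates of $c$. Since $\frac1\pi\int_0^\pi|\hat y(2^k\lambda)|^2d\lambda=|y|^2=|c|^2$, we obtain \eqref{eq-leak}.
\end{proof}

\end{document}
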